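# Learning, Matching and Purification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite population of $N$ agents is matched to play a symmetric game with a fully mixed evolutionarily stable strategy (ESS). Each agent adjusts a mixed strategy in continuous time in response to expected payoffs, by constant-rate gradient learning or by a smoothed fictitious play on cumulative payoffs. The population mean approaches the ESS, with long-run root mean square error $O(1/N)$. Our main result is that the individuals stop mixing. Suppose initial conditions are drawn independently from bounded densities on a bounded set. Then, with probability at least $1-e^{-N}$, almost all agents play almost pure strategies almost all of the time, over any horizon $t$ with $t/N\to\infty$ and $\log t=o(N^{1/8})$. Very small recurring shocks remove the upper limit on the horizon. No potential function is assumed. The result covers Rock-Paper-Scissors games with an ESS, where a large population has no pure equilibrium and agents keep changing strategy.

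*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Games, Learning, Aggregation, Purification, Evolutionary Stability.

## 1 Introduction

A population can be in a mixed equilibrium because its members randomise, or because they use different pure strategies in the right proportions. Economists usually prefer the second interpretation, and Harsanyi (1973) supported it by giving players different preferences. We ask whether agents with identical preferences, who begin by randomising, arrive at it through learning.

Crawford (1989) showed that the state in which every individual plays the equilibrium mixture is typically unstable under gradient learning. Hopkins (1995) answered that one should look at the population mean. In a continuum of agents the mean follows a "positive definite" dynamic, and he showed that such dynamics make every regular ESS locally stable. He also drew attention to the experiments of Friedman (1996), where average play approached a mixed ESS while most subjects kept to pure strategies. The theory accounts for the first of these observations but not the second. Indeed, in a continuum of constant-rate gradient learners, those who start by mixing continue to mix.

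Individual behaviour is understood when there is a potential function. Duffy and Hopkins (2005) prove that reinforcement learners in market entry games sort themselves into entrants and non-entrants, and Bou Dagher et al. (2026) study a kinetic model of learning in those games. Kleinberg et al. (2009) obtain convergence to pure equilibria in generic congestion games. For general games, Flokas et al. (2020) show that mixed equilibria cannot be asymptotically stable under the type of rule considered here. But this does not say where play goes. Proofs by convergence cannot be extended to every game with an ESS, because there may be no pure equilibrium to converge to.

This paper proves that purification takes place nonetheless, in every game with a fully mixed ESS. Let $M$ be the population average of the probability that an agent does not play her most likely strategy. Measure time in units of $N-1$ periods. For suitably random initial conditions, we show that with probability at least $1-e^{-N}$,

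$$\frac1T\int_0^T M\;\le\; C\left[\frac{\log T}{T}+\frac{(\log T)^{2/3}}{N^{1/12}}\right]\qquad\text{for all }T\ge2 .$$

The unit of time is the right one, since nobody is close to a pure strategy while $T$ is bounded. For a class of games including Rock-Paper-Scissors, the term $(\log T)/T$ is also sharp. The bound says nothing about $T\to\infty$ with $N$ fixed. We obtain a bound for that limit when agents are subject to recurring shocks, which may be as small as $\exp(-o(N^{1/8}))$.

The cause of purification is that an agent is never matched with herself. At an ESS a strategy does worse as it becomes more common. An agent who favours a strategy meets it slightly less often than others do, and so comes to favour it more. This differs from the drift toward pure strategies produced by persistent noise (Cauvin et al., 2025), as our basic process is deterministic. It also contrasts with stochastic fictitious play based on average payoffs, for which Fudenberg and Takahashi (2011) give conditions under which agents become alike.

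The proof starts from the fact that, for any given path of aggregate play, each individual's dynamic expands volume for as long as she mixes. So few initial conditions lead to prolonged mixing. The difficulty is that aggregate play is endogenous, and its feedback cancels this expansion exactly. We show that the aggregate path carries too little information to keep a positive fraction of the agents mixing.

Several ingredients are borrowed. Conservation of volume in game dynamics goes back to Eshel and Akin (1983), and Cheung and Piliouras (2019) use expansion of volume to study discrete-time learning. The function $H$ below is essentially the Fenchel coupling of Mertikopoulos and Sandholm (2016). We count analytic functions in the manner of Kolmogorov and Tikhomirov (1959). The comparison of information with instability is the idea behind the data-rate theorems of control theory (for example, Nair and Evans, 2004).

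## 2 Learning Rules and Matching

The game has $n\ge2$ strategies and payoff matrix $A=(a_{ij})$. Let $S_n$ be the simplex, $E=\{z\in\mathbf R^n:\sum z_i=0\}$ and $d=n-1$. We suppose that there is a fully mixed ESS $q$. Equivalently, all $q_i$ are positive, all elements of $Aq$ are equal, and for some $a>0$,

$$z\cdot Az\le-a|z|^2\qquad\text{for all }z\in E. \tag{1}$$

The amount of mixing in a strategy $y$ is measured by $m(y)=1-\max_i y_i$. Each agent keeps a vector of scores $w\in\mathbf R^n$ and plays the mixed strategy $\sigma(w)$.

**Definition:** A map $\sigma=\nabla\Phi$ from $\mathbf R^n$ to the interior of $S_n$, with derivative $Q=\nabla^2\Phi$, is an *admissible rule* if

1. $\Phi(w)-\max_i w_i$ is bounded,
2. $Q_{ij}(w)<0$ for $i\ne j$,
3. $\operatorname{tr}Q(w)\ge c\,m(\sigma(w))$ for some $c>0$,
4. $\sigma$ has a bounded holomorphic extension to $\{w\in\mathbf C^n:|\operatorname{Im}w|<\rho\}$ for some $\rho>0$.

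Adding a constant to all scores leaves $\sigma$ unchanged. The rows of $Q$ sum to zero, so

$$(Qz)_i=\sum_{l\neq i}(-Q_{il})(z_i-z_l). \tag{2}$$

Thus $Q$ is symmetric and positive definite on $E$, as in Hopkins (1995). By Condition 4 and Cauchy's estimates, the first two derivatives of $\sigma$ are bounded on a narrower tube. Two familiar rules (see Hofbauer and Sandholm, 2002) are admissible.

*Gradient learning.* Take $\Phi(w)=\lambda^{-1}\log\sum_i e^{\lambda w_i}$ with $\lambda>0$. If scores grow at the rate of the payoffs $u$, then $\dot y_i=\lambda y_i(u_i-y\cdot u)$. This is the rule of Crawford (1989) and Börgers and Sarin (1997), and equation (22) of Hopkins (1995). Conditions 1 and 2 are clear, and $\operatorname{tr}Q=\lambda(1-|y|^2)\ge\lambda m(y)$. Condition 4 holds with $\rho=\pi/(3\lambda)$.

*Smoothed fictitious play.* Let the agent choose the highest score after adding a fresh standard normal error to each. Then $\sigma_i$ is the convolution of a Gaussian density with the indicator of a convex set. Conditions 1, 2 and 4 follow directly, and $\sigma_i$ is log-concave (Prékopa, 1973). For Condition 3, fix a strategy with the top score, and let $i$ be any other, lying $g\ge0$ below it. Then $\sigma_i\le\frac12e^{-g^2/4}$. Raising $w_i$ by $g+g_0$, for a suitable constant $g_0>0$, makes $\sigma_i\ge\frac34$. Log-concavity gives $Q_{ii}/\sigma_i\ge(\log\frac32+g^2/4)/(g+g_0)$, which is bounded away from zero. Summing over these $i$ gives Condition 3.

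There are $N\ge2$ agents. Agent $k$ plays $y^k=\sigma_k(w^k)$, where the rules $\sigma_k=\nabla\Phi_k$ are assigned in any way from a fixed finite list of admissible rules. She is equally likely to meet any other agent, and her scores accumulate expected payoffs:

$$\frac{dw^k}{dt}=\frac1{N-1}\sum_{l\ne k}Ay^l. \tag{3}$$

We are interested in

$$x=\frac1N\sum_k y^k\qquad\text{and}\qquad M=\frac1N\sum_k m(y^k).$$

It will help to change variables. Let $\theta^k$ be the orthogonal projection of $w^k$ on $E$, and let $B:E\to E$ be $A$ followed by that projection. Define

$$\phi_k(\theta)=\Phi_k(\theta)-q\cdot\theta,\qquad s_k=\nabla\phi_k=\sigma_k-q,\qquad \xi=\sum_k s_k(\theta^k)=N(x-q).$$

From now on time is $\tau=t/(N-1)$, and $\langle f\rangle_T$ is the average of $f$ over $0\le\tau\le T$. Equation (3) becomes

$$\dot\theta^k=B\xi-Bs_k(\theta^k). \tag{4}$$

The first term is common to all agents. We call its integral, $P(\tau)=\int_0^\tau B\xi$, the *signal*. The second term arises because an agent does not meet herself.

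We fix $K\ge1$ and always assume $|\theta^k(0)|\le K$ for all $k$. The letters $C$ and $c$ denote positive constants that depend only on $A$, the list of rules and $K$. They may change from line to line.

We call (4) the *basic process*. In the *process with shocks*, a vector $\epsilon\zeta^k_\tau$ is also added to $\theta^k$ at each of the times $\tau=0,1,2,\dots$. Here $0<\epsilon\le1$, and the $\zeta^k_\tau$ are independent, with $|\zeta^k_\tau|\le K$ and densities on $E$ bounded by $K$.

## 3 Aggregate Play

We begin with a rough estimate.

**Lemma 1** *In either process, for all $T\ge0$,*

$$\int_0^T|\xi|^2\le CN(1+T)\qquad\text{and}\qquad\max_k|\theta^k(T)|\le C(1+T).$$

**Proof:** As $q$ is fully mixed, Condition 1 gives $c|\theta|-C\le\phi_k(\theta)\le C|\theta|+C$ on $E$. Let $H=\sum_k\phi_k(\theta^k)$. Then

$$\dot H=\xi\cdot B\xi-\sum_k s_k\cdot Bs_k\le-a|\xi|^2+CN, \tag{5}$$

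and a round of shocks changes $H$ by at most $CN$. Since $H(0)\le CN$ and $H\ge-CN$, the first bound follows. Also $H(T)\le CN(1+T)$, so some agent has $|\theta^k(T)|\le C(1+T)$. By (4), all differences $\theta^k(T)-\theta^l(T)$ are at most $C(1+T)$ in norm. □

So, while $T$ is bounded, every agent uses every strategy with a probability bounded away from zero, uniformly in $N$. Purification requires $t/N\to\infty$.

The same calculation shows which features of the model matter. If the last term of (4) were absent, as it is in a continuum, $H$ could not increase and differences in scores would be constant. All agents would then mix forever. If instead $B$ were antisymmetric, as in a zero-sum game, $H$ would be constant in the basic process. At least half the agents would then have bounded scores at each time.

Lemma 1 locates the mean only to within $N^{-1/2}$. To do better, we compare the population with one whose mean is exactly $q$. The function $v\mapsto\sum_k\phi_k(\theta^k+v)$ is coercive on $E$ and has a positive definite Hessian. It therefore has a unique minimiser $v$, which depends smoothly on the state. Put $\hat y^k=\sigma_k(\theta^k+v)$. The first order condition is $\sum_k\hat y^k=Nq$.

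**Lemma 2** *In the basic process, $\sum_k|y^k-\hat y^k|\le C|\xi|$ and $|d\hat y^k/d\tau|\le C$.*

**Proof:** Number the strategies so that $v_1\ge\dots\ge v_n$. By (2), for each $j<n$,

$$D^k_j:=\sum_{i\le j}(\hat y^k_i-y^k_i)=\int_0^1\sum_{i\le j<l}-Q^k_{il}(\theta^k+rv)\,(v_i-v_l)\,dr\ge0 .$$

But $\sum_kD^k_j=-\sum_{i\le j}\xi_i$, and $|\hat y^k-y^k|\le2\sum_jD^k_j$. This proves the first claim.

For the second, write the derivative of $\theta^k+v$ as $\pi-b^k$, where $\pi=B\xi+\dot v\in E$ and $b^k=Bs_k$ is bounded. Differentiating the first order condition gives $\sum_k\hat Q^k(\pi-b^k)=0$, where $\hat Q^k=Q^k(\theta^k+v)$. Renumber so that $\pi_1\ge\dots\ge\pi_n$, and add the first $j$ rows:

$$\sum_k\sum_{i\le j<l}(-\hat Q^k_{il})\left[(\pi_i-\pi_l)-(b^k_i-b^k_l)\right]=0 .$$

At least one bracket is non-positive, so $\pi_j-\pi_{j+1}\le C$. Hence $\pi$ is bounded, and so is $d\hat y^k/d\tau=\hat Q^k(\pi-b^k)$. □

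**Proposition 1** *In the basic process, for all $T>0$,*

$$\langle|x-q|^2\rangle_T\le C\left(\frac1{NT}+\frac1{N^2}\right).$$

**Proof:** Let $\Psi=\sum_k[\phi_k(\theta^k)-\phi_k(\theta^k+v)]$. Then $\Psi\ge0$ and $\Psi(0)\le CN$. By the envelope theorem and Lemma 2,

$$\dot\Psi=\sum_k(y^k-\hat y^k)\cdot(B\xi-Bs_k)\le-a|\xi|^2+C|\xi|\le-\tfrac a2|\xi|^2+C.$$

Integrating gives $\int_0^T|\xi|^2\le C(N+T)$, which is the claim. □

## 4 The Common Signal

The mean can change appreciably in a time $1/N$. One might therefore expect to need of order $N$ numbers per unit of time to describe the signal, which is as many as there are agents. We now show that evolutionary stability reduces this to order $N^{3/4}$.

The argument uses complex time. We also need the Kreiss matrix theorem (Trefethen and Embree, 2005, Section 18). This states that if a $d\times d$ complex matrix $G$ satisfies $\|(\lambda-G)^{-1}\|\le\kappa/\operatorname{Re}\lambda$ whenever $\operatorname{Re}\lambda>0$, then $\|e^{rG}\|\le ed\kappa$ for all $r\ge0$.

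**Lemma 3** *Let $\alpha=a/(2\|B\|)$. Then $\|e^{zB\bar Q}\|\le C$ for every symmetric positive semi-definite $\bar Q$ on $E$ and every complex $z$ with $|\arg z|\le\alpha$.*

**Proof:** Let $\tilde B=e^{i\beta}B$ with $|\beta|\le\alpha$. By (1), $\operatorname{Re}v^*\tilde Bv\le-\frac a2|v|^2$ for complex $v$. Suppose that $\operatorname{Re}\lambda>0$ and $f=(\lambda-\tilde B\bar Q)u$. Put $v=\bar Qu$. Then

$$\operatorname{Re}v^*f=(\operatorname{Re}\lambda)\,u^*\bar Qu-\operatorname{Re}v^*\tilde Bv\ge\tfrac a2|v|^2 .$$

So $|v|\le2|f|/a$, and $|\lambda||u|\le(1+2\|B\|/a)|f|$. Now apply the Kreiss theorem to $\tilde B\bar Q$. □

**Lemma 4** *There is a constant $c_1>0$ with the following property. Take a solution of (4) and a time $\tau_0$. Put $\xi_0=\xi(\tau_0)$ and $p(z)=P(\tau_0+z)-P(\tau_0)$. Then $p$ extends holomorphically, with $|p|\le1$,*

*(a) to the disc $|z|<c_1/N$;*

*(b) to the sector $0<|z|<h$, $|\arg z|<\alpha$, provided that $h\le c_1N^{-2/3}$ and $Nh^2|\xi_0|\le c_1^2$.*

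**Proof:** Write $\theta^k(\tau_0+z)=\theta^k_0+p+g^k$, where $p$ and the $g^k$ start at zero and satisfy

$$p'=B\sum_ks_k(\theta^k_0+p+g^k),\qquad (g^k)'=-Bs_k(\theta^k_0+p+g^k).$$

By Condition 4 there is $\rho_1\in(0,1]$ such that the $s_k$ here are holomorphic, and bounded together with their first two derivatives, while $|p|,|g^k|\le\rho_1$. It is enough to show that the solution stays strictly inside this region along each ray of the disc or sector. As long as it does, $|g^k|\le C|z|$ and $|p|\le CN|z|$. This gives (a).

For (b), put $\bar Q=\sum_kQ^k(\theta_0^k)$. Taylor's theorem gives

$$|p'-B\bar Qp|\le C(|\xi_0|+Nh+N|p|^2).$$

Let $\mu$ be the running maximum of $|p|$ along a ray in the sector. By variation of constants and Lemma 3, there is a constant $C_1$ such that

$$\mu\le\mu_0+C_1Nh\mu^2,\qquad\text{where }\mu_0=C_1h(|\xi_0|+Nh).$$

If $c_1$ is small, then $4C_1Nh\mu_0\le4C_1^2(c_1^2+c_1^3)<1$. So $\mu$, which starts at zero, can never reach $2\mu_0$. Finally, $|\xi_0|\le2N$ implies $\mu_0\le C_1(2c_1+c_1^2)$. For small $c_1$, both $p$ and the $g^k$ therefore stay strictly inside the region. □

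A *window* is an interval $W=[\tau_0,\tau_0+L]$, where $\tau_0\ge0$ and $L\ge1$ are integers.

**Lemma 5** *Fix $C_0>0$, on which $C$ may now depend. For all positive integers $L$ and $j$ there is a non-random family $\mathcal F(L,j)$ of at most $\exp(CjL^2)$ piecewise polynomial functions $[0,L]\to E$, with the following property. For every trajectory of either process and every window $W$ of length $L$, there are*

$$j\le CN^{3/4}\int_W\left(1+\frac{|\xi|^2}N\right) \tag{6}$$

*and $f\in\mathcal F(L,j)$ such that $|P(\tau_0+\tau)-P(\tau_0)-f(\tau)|\le e^{-C_0L}$ on $[0,L]$.*

**Proof:** Call a dyadic interval $[\tau_1,\tau_1+\ell]$ *tame* if the restriction of $P-P(\tau_1)$ to it extends holomorphically to the disc $|z-\tau_1|<2\ell$, with norm at most 2.

We first divide the window into tame intervals. Consider one of its unit intervals $U$, inside which there are no shocks. By Lemma 4(a), all dyadic subintervals with $\ell<c_1/(2N)$ are tame. Fix an integer $b$ with $b\sin\alpha>2$. We may suppose $N$ so large that $(b+3)N^{-3/4}\le c_1N^{-2/3}$, since otherwise $U$ divides into boundedly many tame intervals.

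Take a dyadic subinterval of length $\ell\le N^{-3/4}$ which is not among the first $b+1$ of that length in $U$. Its disc lies in every sector of radius $(b+3)\ell$ and half-angle $\alpha$ with vertex in $[\tau_1-(b+1)\ell,\tau_1-b\ell]$. If it is not tame, Lemma 4(b) shows that $|\xi|\ge c/(N\ell^2)$ throughout this earlier interval. The number of subintervals of length $\ell$ that are not tame is therefore at most

$$b+1+CN^2\ell^3\int_U|\xi|^2 .$$

For $\ell>N^{-3/4}$ we use the trivial bound $1/\ell$. Summing over dyadic $\ell\ge c_1/(2N)$, the total is at most $CN^{3/4}+CN^{-1/4}\int_U|\xi|^2$. Now start with the unit intervals of $W$ and bisect until every piece is tame. Each bisection adds one piece, so the final number of pieces, $j$, satisfies (6).

It remains to count descriptions. The partition is a forest of binary trees with fewer than $2j$ nodes, so there are at most $4^j$ possibilities. Let $\delta=e^{-C_0L}$. On each piece, expand $P-P(\tau_0)$ in powers of $(\tau-\tau_1)/\ell$. By Cauchy's estimates, the coefficient of degree $r\ge1$ has norm at most $2^{1-r}$. Truncation at a degree $R\le CL$ then gives an error of at most $\delta/2$.

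Round all the coefficients to a fixed cubic lattice in $E$ with covering radius $\delta/(2R+2)$. This adds an error of at most $\delta/2$. Record the non-constant coefficients directly. Record each constant coefficient by its difference from the preceding one, the first being zero. Every recorded vector is a lattice point of norm at most 3, and there are at most $e^{CL}$ of these. Hence there are at most $4^je^{CL(R+1)j}\le\exp(CjL^2)$ descriptions. □

## 5 Purification

Consider a single agent facing a signal that she cannot influence. For a bounded piecewise continuous $f:[0,L]\to E$, let $\eta$ solve

$$\dot\eta=-Bs_k(\eta+f(\tau)),\qquad\eta(0)=\theta. \tag{7}$$

Her accumulated mixing is

$$F_k(\theta;f)=\int_0^Lm\big(\sigma_k(\eta+f)\big)\,d\tau .$$

**Lemma 6** *There are constants $\gamma,C_0>0$ such that, for $L\ge1$, any such $f$ and $\tilde f$, and any ball $V\subset E$ of radius $r$,*

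$$\int_Ve^{\gamma F_k(\theta;f)}\,d\theta\le C(r+L)^d,\qquad|F_k(\theta;f)-F_k(\theta;\tilde f)|\le e^{C_0L}\sup|f-\tilde f| .$$

**Proof:** By (1) and Condition 3, the divergence of (7) is

$$-\operatorname{tr}(BQ^k)\ge a\operatorname{tr}Q^k\ge\gamma\,m(\sigma_k)$$

for some $\gamma>0$. By Liouville's formula, the diffeomorphism $\theta\mapsto\eta(L)$ has Jacobian at least $e^{\gamma F_k}$. As $s_k$ is bounded, it maps $V$ into a ball of radius $r+CL$. This gives the first inequality. The second follows from Gronwall's inequality, since $\sigma_k$ and $m$ are Lipschitz. □

The actual signal depends on the agents' initial conditions, so Lemma 6 does not apply to it directly. We apply the lemma instead to every function in the families of Lemma 5, constructed with this value of $C_0$.

**Lemma 7** *Let $W=[\tau_0,\tau_0+L]$ be a window. Suppose that the state at $\tau_0$, after any shock at that time, has a density on $E^N$ bounded by $D^N$, where $D\ge1$. Suppose that this density vanishes outside a product of balls of radius $r$, and that any later shocks are held fixed. Then for each $u\ge0$, with probability at least $1-e^{-u}$,*

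$$\int_WM\le C\left[\log\big(2D(r+L)\big)+\frac{L^2}{N^{1/4}}\int_W\left(1+\frac{|\xi|^2}N\right)+\frac uN\right]. \tag{8}$$

**Proof:** Let $S^k(\tau)$ be the sum of agent $k$'s shocks in $(\tau_0,\tau_0+\tau]$, which is zero in the basic process. For a non-random $f$, put

$$Y(f)=\sum_kF_k\big(\theta^k(\tau_0);f+S^k\big).$$

Bounding the density by $D^N$, the expectation of $e^{\gamma Y(f)}$ becomes a product of integrals. By Lemma 6 it is at most $\Gamma^N$, where $\Gamma=CD(r+L)^d$. Now use Markov's inequality and a union bound, noting that $\sum_{j\ge1}e^{-j}<1$. With probability at least $1-e^{-u}$,

$$\gamma Y(f)\le N\log\Gamma+\log|\mathcal F(L,j)|+j+u \tag{9}$$

for all $j$ and all $f\in\mathcal F(L,j)$.

Let $f^*(\tau)=P(\tau_0+\tau)-P(\tau_0)$. By (4), the function $\theta^k(\tau_0+\tau)-f^*(\tau)-S^k(\tau)$ solves (7) with input $f^*+S^k$. Hence $N\int_WM=Y(f^*)$. For the realised trajectory, choose $j$ and $f$ as in Lemma 5. The second part of Lemma 6 gives $Y(f^*)\le Y(f)+N$. Combine this with (9), with $\log|\mathcal F(L,j)|\le CjL^2$ and with (6), and divide by $N$. □

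We can now prove the main result.

**Proposition 2** *Let the game have a fully mixed ESS, and let the agents use admissible rules from a fixed finite list. Suppose that the initial scores satisfy $|\theta^k(0)|\le K$ and have a joint density bounded by $K^N$. Then in the basic process, with probability at least $1-e^{-N}$,*

$$\langle M\rangle_T\le C\left[\frac{\log T}T+\frac{(\log T)^{2/3}}{N^{1/12}}\right]\qquad\text{for all }T\ge2. \tag{10}$$

*In particular, the bound tends to zero as $N\to\infty$ along any horizons $t=(N-1)T$ with $t/N\to\infty$ and $\log t=o(N^{1/8})$.*

**Proof:** The right side of (4) equals $B\sum_{l\ne k}s_l(\theta^l)$, which does not depend on $\theta^k$. So the flow on $E^N$ preserves volume, and the density of the state is bounded by $K^N$ at all times.

It is enough to treat integers $T\ge2$. Put

$$L=\min\left\{T,\ \left\lceil(N^{1/4}\log T)^{1/3}\right\rceil\right\}.$$

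Cover $[0,T]$ by $\lceil T/L\rceil$ consecutive windows of length $L$, all contained in $[0,2T]$. By Lemma 1, we may apply Lemma 7 to each of them with $D=K$ and $r=CT$. Take $u=N+3\log T$. The probability that (8) fails for some $T$ and some window is at most $\sum_{T\ge2}T\cdot T^{-3}e^{-N}<e^{-N}$.

Outside this event, sum (8) over the windows. Since $\int_0^{2T}(1+|\xi|^2/N)\le CT$ by Lemma 1, we obtain

$$\langle M\rangle_T\le C\left[\frac{\log T}L+\frac{L^2}{N^{1/4}}\right].$$

The choice of $L$ gives (10). □

By Markov's inequality, the fraction of pairs $(k,\tau)$ for which $y^k(\tau)$ puts weight less than $1-\delta$ on every strategy is at most $\langle M\rangle_T/\delta$. This is the sense in which almost all agents are almost pure almost all of the time.

Some assumption on initial conditions is needed. Identical agents with identical scores remain identical, and by Proposition 1 they then mix. However, independent uniform perturbations of any fixed size, however small, satisfy the hypothesis for some $K$.

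The factor $\log T$ in the second term of (10) arises because the initial randomness is spread over a growing region. Shocks renew the randomness and remove this dependence on the horizon.

**Proposition 3** *Take a game and rules as in Proposition 2. Consider the process with shocks, from any fixed initial scores with $|\theta^k(0)|\le K$. Let $\Lambda=\log(N/\epsilon)$. Then for all $T\ge1$,*

$$\langle|x-q|^2\rangle_T\le\frac CN,\qquad\mathbf E\langle M\rangle_T\le C\left[\frac\Lambda T+\frac{\Lambda^{2/3}}{N^{1/12}}\right].$$

*Moreover, $\limsup_{T\to\infty}\langle M\rangle_T\le C\Lambda^{2/3}N^{-1/12}$ almost surely.*

**Proof:** The first bound is Lemma 1. Let $L_0=\lceil(N^{1/4}\Lambda)^{1/3}\rceil$, and divide time into windows $W_1,W_2,\dots$ of a common length $L\le L_0$. For a given window, condition on all shocks except those at its left endpoint. Lemma 7 then applies with $D=K\epsilon^{-d}$ and $r=K$, and $\log(2D(r+L))\le C\Lambda$.

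Let $U_i$ be the least $u\ge0$ for which (8) holds on $W_i$. It is determined by the shocks before $W_{i+1}$. Conditional on the shocks before $W_i$, it exceeds $u$ with probability at most $e^{-u}$. Its conditional mean is therefore at most 1, and its conditional second moment at most 2. Summing (8) and using Lemma 1, for integers $T\ge L$,

$$\langle M\rangle_T\le C\left[\frac\Lambda L+\frac{L^2}{N^{1/4}}+\frac1{NT}\sum_{i\le\lceil T/L\rceil}U_i\right].$$

The bound in expectation follows on taking $L=\min\{T,L_0\}$. For the last claim take $L=L_0$. The strong law for martingale differences with bounded variances gives $\limsup_J J^{-1}\sum_{i\le J}U_i\le1$ almost surely. Non-integer $T$ are handled by rounding up. □

## 6 Games without Pure Equilibria

It would be natural to read Proposition 2 as saying that play approaches a pure equilibrium of the $N$-player game. This is false for an open set of games.

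**Definition:** The game is *cyclic* if there are distinct strategies $i_1,\dots,i_r$, with $i_{r+1}=i_1$, such that

$$\kappa=\sum_{j=1}^r\left(a_{i_ji_j}-a_{i_{j+1}i_j}\right)>0 .$$

A cyclic game with a fully mixed ESS has no pure Nash equilibrium when $N$ is large. At an equilibrium no agent gains by switching to $q$. Adding these inequalities gives $\xi\cdot B\xi\ge\sum_ks_k\cdot Bs_k$, so $|\xi|^2\le CN$, and every strategy is in use. An agent playing $i$ does not gain by switching to $l$ only if $N(Ax)_i-a_{ii}\ge N(Ax)_l-a_{li}$. Adding these inequalities around the cycle gives $\kappa\le0$.

**Proposition 4** *Let the game be cyclic and have a fully mixed ESS. There are positive constants $\delta$, $T_0$ and $N_0$ such that, in the basic process, for all $T\ge T_0$ and $N\ge N_0$:*

*(a) at least $cN$ agents have $m(\langle y^k\rangle_T)\ge\delta$;*

*(b) $\langle M\rangle_T\ge(c\log T-C)/T-C/N$.*

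**Proof:** (a) Let $q_*=\min_iq_i$, and take $\delta<q_*/4$, so that also $\delta<1/(4n)$. Suppose that fewer than $q_*N/4$ agents have $m(\langle y^k\rangle_T)\ge\delta$. By Lemma 1, $|\langle x\rangle_T-q|\le q_*/4$ for large $N$. So for each strategy $i$ there is an agent $k(i)$ with $\langle y_i^{k(i)}\rangle_T>1-\delta$.

For each $i$, the times at which $y^{k(i)}_i<\frac12$ have measure less than $2\delta T$. Hence there is $T'\in[T/2,T]$ at which $y_i^{k(i)}\ge\frac12$ for every $i$.

Convexity gives $\Phi(0)\ge\Phi(w)-\sigma(w)\cdot w$. With Condition 1, this implies $\max_lw_l-\sigma(w)\cdot w\le C$. Thus a strategy played with probability at least one half has a score within $C$ of the highest. Integrating (3), we have, up to a constant added to all coordinates,

$$w^{k(i)}(T')=\pi-T'Ae_i+O(1+\delta T).$$

Here $e_i$ is the $i$th unit vector, and $\pi=NA\int_0^{T'}x$ is the same for all $i$. So, for all $i$ and $l$,

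$$\pi_i-T'a_{ii}\ge\pi_l-T'a_{li}-C(1+\delta T).$$

Adding around the cycle gives $\kappa T/2\le C(1+\delta T)$. This is impossible if $\delta$ is small and $T_0\ge2$ is large.

(b) By Lemmas 1 and 2, $\sum_k\langle|y^k-\hat y^k|\rangle_T\le C\sqrt N$. For large $N$, part (a) therefore gives at least $cN$ agents with $m(\langle\hat y^k\rangle_T)\ge3\delta/4$.

For each of these agents, $m(\hat y^k)$ must reach $\delta/4$ somewhere in $[\delta T/4,T]$. Otherwise $\hat y^k$ would stay near a single vertex throughout that interval, and $m(\langle\hat y^k\rangle_T)$ would be at most $\delta/2$. By Lemma 2, $\hat y^k$ moves at bounded speed. Writing $\hat M=N^{-1}\sum_km(\hat y^k)$, we conclude that $\int_{\delta T/4}^T\hat M\ge c$.

Apply this to $T$, $\delta T/4$, $(\delta/4)^2T$ and so on, down to $T_0$. This gives $\int_0^T\hat M\ge c\log T-C$. Finally, by Lemma 2 and Proposition 1,

$$\int_0^T|M-\hat M|\le\frac CN\sqrt{T(N+T)}\le C\left(1+\frac TN\right).\qquad\square$$

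**An Example.** Consider the Rock-Paper-Scissors game

$$A=\begin{pmatrix}0&3&-1\\-1&0&3\\3&-1&0\end{pmatrix},$$

for which Hopkins (1995) predicts convergence of average play in experiments. Here $q=(\frac13,\frac13,\frac13)$ and $z\cdot Az=-|z|^2$ on $E$. The cycle $1,2,3$ has $\kappa=3$.

Take random initial scores as in Proposition 2, a large $T$, and then a large $N$. With high probability three things happen together. The population mean is close to $q$ for most of the time. The average amount of individual mixing is of exact order $(\log T)/T$. And a positive fraction of the agents have time averages bounded away from every pure strategy. These agents are nearly pure at most times but go on changing strategy, and their changes offset each other in the aggregate.

## 7 Conclusion

Crawford's instability and Hopkins's stability describe the same process on different time scales. For the rules studied here, in any game with a fully mixed ESS, the mean adjusts in a time that does not grow with the population. Individuals separate in a time proportional to its size, and from random initial conditions the separation continues until they are almost pure. This needs no differences in preferences, no potential function and no pure equilibrium.

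Some questions remain open. Without shocks, we have not proved purification in the limit $T\to\infty$ for fixed $N$. We do not claim that the exponent $1/12$ is the best possible. Our agents respond to expected payoffs at constant rates, so the results do not cover the sampling noise and declining rates of the model of Roth and Erev (1995). Nor do they cover an ESS on the boundary of the simplex.

The results also suggest experiments. The time taken for subjects to specialise should grow in proportion to group size, while the time taken for average play to adjust should not. Letting subjects meet a copy of their own strategy, as often as they meet any other player, should remove the force described here. In cyclic games, steady aggregate frequencies should be accompanied by continued turnover among individuals.

## References

Börgers, T., Sarin, R. (1997). "Learning through reinforcement and replicator dynamics," *J. Econ. Theory*, 77, 1-14.

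Bou Dagher, E., Perepelitsa, M., Zatorska, E. (2026). "On a PDE model for learning in stochastic market entry games," arXiv:2603.06514.

Cauvin, P.-L., Legacci, D., Mertikopoulos, P. (2025). "The impact of uncertainty on regularized learning in games," *Proc. International Conference on Machine Learning*.

Cheung, Y.K., Piliouras, G. (2019). "Vortices instead of equilibria in minmax optimization: chaos and butterfly effects of online learning in zero-sum games," *Proc. Conference on Learning Theory*.

Crawford, V. (1989). "Learning and mixed-strategy equilibria in evolutionary games," *J. Theor. Biol.*, 140, 537-550.

Duffy, J., Hopkins, E. (2005). "Learning, information, and sorting in market entry games: theory and evidence," *Games Econ. Behav.*, 51, 31-62.

Eshel, I., Akin, E. (1983). "Coevolutionary instability of mixed Nash solutions," *J. Math. Biol.*, 18, 123-133.

Flokas, L., Vlatakis-Gkaragkounis, E.V., Lianeas, T., Mertikopoulos, P., Piliouras, G. (2020). "No-regret learning and mixed Nash equilibria: they do not mix," *Advances in Neural Information Processing Systems*, 33.

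Friedman, D. (1996). "Equilibrium in evolutionary games: some experimental results," *Econ. J.*, 106, 1-25.

Fudenberg, D., Takahashi, S. (2011). "Heterogeneous beliefs and local information in stochastic fictitious play," *Games Econ. Behav.*, 71, 100-120.

Harsanyi, J.C. (1973). "Games with randomly disturbed payoffs: a new rationale for mixed-strategy equilibrium points," *Int. J. Game Theory*, 2, 1-23.

Hopkins, E. (1995). "Learning, matching and aggregation," Working Paper, University of Edinburgh. Revised version in *Games Econ. Behav.*, 26 (1999), 79-110.

Kleinberg, R., Piliouras, G., Tardos, É. (2009). "Multiplicative updates outperform generic no-regret learning in congestion games," *Proc. ACM Symposium on Theory of Computing*.

Kolmogorov, A.N., Tikhomirov, V.M. (1959). "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 14(2), 3-86.

Mertikopoulos, P., Sandholm, W.H. (2016). "Learning in games via reinforcement and regularization," *Math. Oper. Res.*, 41, 1297-1324.

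Nair, G.N., Evans, R.J. (2004). "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 43, 413-436.

Prékopa, A. (1973). "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 34, 335-343.

Roth, A.E., Erev, I. (1995). "Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term," *Games Econ. Behav.*, 8, 164-212.

Trefethen, L.N., Embree, M. (2005). *Spectra and Pseudospectra.* Princeton: Princeton University Press.
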